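# Local Algorithms for Block Models Are Optimal up to a Factor of Two in Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Mossel and Xu (2015) showed that local belief propagation (BP) is optimal in three regimes of the binary symmetric block model with noisy labels. They asked what happens with more communities, or with communities of different sizes and connectivities. Yu and Polyanskiy (2022) settled the binary symmetric case, but in general local algorithms need not be optimal.

We determine how much they can lose, measured in side information. For sparse block models with an arbitrary prior and connectivity matrix we prove two matching results.

- **A lower bound for all estimators.** Whatever the side information channel, no estimator has smaller error than local BP has on the remaining vertices once a random half of the labels is revealed to it.
- **An example.** One half cannot be replaced by any smaller fraction. For every smaller fraction and every noise level, there is a block model in which almost all labels can be recovered globally, while local algorithms given that fraction of the labels gain almost nothing over copying the side information.

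When the side information consists of partially erased labels, the global algorithm in the example runs in polynomial time. So local algorithms can be suboptimal for a block model with side information even among efficient algorithms.

## 1 Introduction

This paper compares local and global inference in general sparse block models. The goal is a comparison that holds with no assumption on the number of communities, their symmetry, or the signal strength.

### 1.1 Local algorithms

A local algorithm decides about each vertex by inspecting a neighborhood of bounded radius. Gamarnik and Sudan [GS] proved that such algorithms miss the largest independent sets of random regular graphs. Rahman and Virág [RV] showed that at large degree the loss is asymptotically a factor of two. A similar factor appears for coloring [AC].

For inference, Montanari [M15] exhibited a gap between local algorithms and exhaustive search in finding one hidden community. El Alaoui and Montanari [EM] showed that a gap for group synchronization on random regular graphs survives the revelation of a small fraction of the labels.

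### 1.2 Community detection with side information

Side information usually takes one of two forms: exact labels on a random set of vertices [KMS], or noisy labels on all vertices [MX]. For two symmetric communities, Mossel and Xu [MX] proved that local BP is optimal when the signal is weak, when it is strong, or when the noisy labels are accurate. Following [ACGP], Yu and Polyanskiy [YP] proved optimality for all parameters.

These proofs give the estimator the true labels on the boundary of a large neighborhood and show that they do not help. Gu and Polyanskiy [GP] extended this to $q$ symmetric communities at sufficiently weak or strong signal; see also [CS]. They also showed that for every $q\ge4$ the boundary can help. For two unequal communities at large degree, Stegehuis and Massoulié [SM] proved optimality when the BP recursion has a unique fixed point, and found examples with several. Zhang, Moore and Zdeborová [ZMZ] used the cavity method to study how revealed labels shrink the region where BP is suboptimal.

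### 1.3 General block models

When the recursion has several fixed points, revealing the boundary bounds the optimal accuracy by the best one, whereas local BP reaches the worst. The two may be far apart. We therefore ask:

*How much additional side information does a local algorithm need in order to compete with every global one?*

We show that it is always enough to reveal half of the labels, and that nothing less is enough in general. For erased labels the result is easy to state. Let $e_{\rm glob}(\varepsilon)$ and $e_{\rm loc}(\varepsilon)$ be the smallest asymptotic error rates of arbitrary and of local algorithms when a fraction $\varepsilon$ of the labels is hidden. Then in every sparse block model
$$
2\,e_{\rm loc}(\varepsilon/2)\;\le\; e_{\rm glob}(\varepsilon)\;\le\; e_{\rm loc}(\varepsilon). \tag{1}
$$
On the other hand, for any $\varepsilon/2<\varepsilon'\le\varepsilon<1$ there are models with $e_{\rm glob}(\varepsilon)$ arbitrarily close to $0$ and $e_{\rm loc}(\varepsilon')$ arbitrarily close to $\varepsilon'$. To our knowledge, no inequality like the first one in (1) was known with any constant independent of the model.

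## 2 Model and main results

### 2.1 Model

Fix a positive probability vector $\pi$ on $[q]$, a symmetric nonnegative $q\times q$ matrix $B$, and a channel $S$ from $[q]$ to a finite alphabet. None of these depends on $n$.

The labels $\sigma_1,\dots,\sigma_n$ are i.i.d. with law $\pi$. Given the labels, each pair $uv$ is an edge of $G_n$ with probability $B(\sigma_u,\sigma_v)/n$, and each vertex receives side information $\tilde\sigma_v\sim S(\cdot\mid\sigma_v)$, all independently. The accuracy of an estimator is the expected fraction of vertices it labels correctly. Let $p^*_{G_n}$ be the largest accuracy of an estimator that observes $(G_n,\tilde\sigma)$.

Two channels are of special interest. With *$\varepsilon$-erased labels*, each label is hidden with probability $\varepsilon$. With *$\varepsilon$-noisy labels*, each label is replaced with probability $\varepsilon$ by a fresh sample from $\pi$. For two equal communities, the latter is the channel of [MX] with flip probability $\varepsilon/2$.

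### 2.2 Local belief propagation algorithm

Suppose that, in addition, every vertex is independently *revealed* with probability $\rho$. Products and exponentials of vectors in $\mathbb R^q$ are taken coordinatewise, and $S_y$ denotes the vector $S(y\mid\cdot)$.

BP messages are probability vectors. A revealed vertex always sends the point mass at its label. Any other vertex $v$ sends $m^0_{v\to u}\propto\pi S_{\tilde\sigma_v}$ and then
$$
m^{t}_{v\to u}\;\propto\;\pi\,S_{\tilde\sigma_v}\,e^{-B\pi}\prod_{w\in\partial v\setminus\{u\}}Bm^{t-1}_{w\to v}. \tag{2}
$$
To label $v$, the algorithm evaluates the right side of (2) using all neighbors of $v$ and outputs a largest coordinate. This last step ignores whether $v$ itself was revealed.

Let $p_{\rm BP}(\rho)$ be the limit of the accuracy as $n\to\infty$ and then $t\to\infty$. Thus $p_{\rm BP}(\rho)$ is the accuracy *on the unrevealed vertices*, and no local algorithm with the same input does better on them (Section 3). The quantity studied in [MX] is $p_{\rm BP}(0)$.

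### 2.3 Main results

**Theorem 2.1.** *For every $q$, $\pi$, $B$ and $S$,*
$$
\limsup_{n\to\infty}p^*_{G_n}\le p_{\rm BP}(1/2).
$$

The proof gives the same comparison for every bounded loss that is averaged over vertices. It also applies when the global estimator is scored up to a permutation of the communities, as is customary when $S$ is uninformative. Revealing half of the vertices turns $\varepsilon$-erased labels into $(\varepsilon/2)$-erased labels. In that case $e_{\rm loc}(\varepsilon/2)=(1-p_{\rm BP}(1/2))/2$, and (1) follows.

**Theorem 2.2.** *Let $\varepsilon\in(0,1)$, $\rho\in[0,1/2)$ and $\delta>0$. There is a block model with uniform prior such that, with either $\varepsilon$-erased or $\varepsilon$-noisy labels,*
$$
p_{\rm BP}(\rho)\le1-\varepsilon+\delta\qquad\text{and}\qquad\liminf_{n\to\infty}p^*_{G_n}\ge1-\delta .
$$
*With $\varepsilon$-erased labels, accuracy $1-\delta$ is attained by a polynomial-time algorithm.*

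Accuracy $1-\varepsilon$ is available without looking at the graph, so the separation is as large as it can be.

Since [DKMZ], BP has often been taken to describe the limit of efficient inference in block models. The case $\rho=0$ shows that this cannot hold for all connectivity matrices. The efficient algorithm relies on zero entries of $B$, but the sharpness of $1/2$ does not (Remark 6.3).

### 2.4 Proof ideas

For Theorem 2.1 we study a two-parameter family of problems. The edge density is multiplied by $s$, and each vertex receives artificial neighbors at rate $h$. These carry the messages of BP with half of the labels revealed. The point $(s,h)=(1,0)$ is the global problem, and $(0,1)$ is the local one.

- Suppose the global posterior is better than the local one. The cavity equation then forces a curve in the $(s,h)$ plane across which the posterior jumps.
- Mutual information is continuous across the curve. The slope of the curve is therefore determined by the jumps of the two partial derivatives.
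- The jump in $\partial_s$ involves the average of the two phases, because an edge has two endpoints. The jump in $\partial_h$ involves the artificial messages, which are the average of the local posterior and *exact* labels. The second jump is the larger one.
- The resulting slope drives the curve to $s=0$. There the vertices are independent and no jump is possible.

The enriched model and its derivative formulas appear, for two communities, in Dominguez and Mourrat [DM]. They show that the limiting posterior is described by some BP fixed point and leave open which one. The decoupling in Section 4 is a version of the pinning lemma [M08, CKPZ] and of multioverlap concentration [BaP]. We prove the versions we need, since $B$ may have zeros. The slope identity is the classical Rankine–Hugoniot relation, which is close in spirit to the Maxwell construction in coding theory [MMU]. The new steps are the choice of the artificial messages and the comparison of the two jumps. They let us avoid identifying the correct fixed point.

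For Theorem 2.2 we embed a Tanner code [T] in a block model. A vertex holds $k$ unknown bits and has about $d$ edges that each impose one linear equation.

- Globally, all edges meeting the hidden vertices can be used. There are $d(1-\varepsilon/2)$ per hidden vertex.
- Locally, only edges to known vertices are useful. There are $d(1-(1-\rho)\varepsilon)$ per hidden vertex.

We choose $k$ between these numbers. It is well known that linear algebra can beat BP on parity constraints [ZK], and low-degree polynomials on trees [KM]. Here the edges carry no labels, so the equations themselves have to be recovered from the side information.

### 2.5 Conjectures and open problems

The additional information in Theorem 2.1 consists of exact labels. We expect that less noisy labels can play the same role.

**Conjecture 2.3.** *There is an absolute constant $K$ such that, in every block model with uniform prior, local BP with $(\varepsilon/K)$-noisy labels is asymptotically at least as accurate as any estimator with $\varepsilon$-noisy labels.*

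Our proof gives no bound on the radius that BP needs. It also keeps the degrees bounded, whereas [MX] allows them to grow as $n^{o(1)}$. It would be interesting to remove both limitations, and to know whether Theorem 2.1 has an analogue on graphs with many short cycles.

### 2.6 Paper outline

Section 3 treats the tree model and the comparison of posteriors. Section 4 connects the graph and tree problems. Theorem 2.1 is proved in Section 5, and Theorem 2.2 in Section 6.

## 3 Inference on the Galton–Watson tree

Let $\Delta$ be the simplex of probability vectors on $[q]$, with vertices $e_x$. Let $\mathcal P$ be the set of probability measures on $\Delta$ with mean $\pi$. The law of the posterior of a label given any observation belongs to $\mathcal P$. Exact observation corresponds to $\mathrm{Id}=\sum_x\pi(x)\delta_{e_x}$. We write $W(f)=\int f\,dW$.

A *loss* is a continuous concave function $L$ on $\Delta$ that vanishes at the vertices. Examples are $L_{\rm err}(\mu)=1-\max_x\mu(x)$ and the entropy $\mathrm{Ent}$. We extend $L$ to $\mathbb R_+^q$ by $L(c\mu)=cL(\mu)$. The extension is continuous, concave and nonnegative, and hence nondecreasing in each coordinate.

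Write $W\preceq W'$ if $W(L)\ge W'(L)$ for every loss. Thus $W'$ is the more informative law. Since the means agree, this is the convex order. By Strassen's theorem [St], it holds if and only if there is a coupling of $\mu\sim W$ and $\mu'\sim W'$ with $\mathbb E[\mu'\mid\mu]=\mu$. Under such a coupling,
$$
\mathbb E\|\mu'-\mu\|^2=W'(\|\cdot\|^2)-W(\|\cdot\|^2). \tag{3}
$$

Let $M=mW$ with $m\ge0$ and $W\in\mathcal P$. An *$M$-field* at a vertex with label $x$ is a Poisson process on $\Delta$ with intensity $(B\nu)(x)\,M(d\nu)$. Let $F(M)\in\mathcal P$ be the law of the posterior of a label given its side information and an $M$-field. By Bayes' rule,
$$
F(M)(L)=\sum_y\sum_{k\ge0}\frac1{k!}\int L\Big(\pi S_y\,e^{-mB\pi}\prod_{i=1}^kB\nu_i\Big)\,M^{\otimes k}(d\nu). \tag{4}
$$
Put $D=\max\{1,\max_x(B\pi)(x)\}$.

**Lemma 3.1.** *Let $M,M'$ be nonnegative multiples of elements of $\mathcal P$, and let $m'$ be the mass of $M'$.*

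(a) *If $W\preceq W'$ and $s\ge0$, then $F(M+sW)\preceq F(M+sW')$.*

(b) *For every loss, $e^{-Dm'}F(M)(L)\le F(M+M')(L)\le F(M)(L)$.*

*Proof.* The integrand in (4) is concave in each $\nu_i$, so (a) follows by replacing one factor of the product measure at a time. For the lower bound in (b), use $(M+M')^{\otimes k}\ge M^{\otimes k}$, the bound $e^{-m'B\pi}\ge e^{-Dm'}$, and the monotonicity of $L$. For the upper bound, keep each point $\nu$ of an $(M+M')$-field with probability $\frac{dM}{d(M+M')}(\nu)$. This produces an $M$-field without using the label. ∎

The next lemma turns weak convergence into a bound that is uniform over losses.

**Lemma 3.2.** *Suppose $W_j\to W$ weakly and $0<\theta<1$. Then for all large $j$, every loss satisfies $W_j(L)\ge\theta W(L)$.*

*Proof.* If $\mu$ has support $A$, monotonicity gives
$$
\min_{x\in A}\mu(x)\,L(\mathbf 1_A)\le L(\mu)\le L(\mathbf 1_A).
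$$
Let $c>0$ be the minimum of $\int_{\{\operatorname{supp}\mu=A\}}\min_{x\in A}\mu(x)\,dW$ over the supports $A$ that have positive probability. Then $L(\mu)\le W(L)/c$ for $W$-almost every $\mu$.

Couple $\mu_j\sim W_j$ and $\mu\sim W$ so that $\mu_j\to\mu$ almost surely. The event $E_j$ that $\mu_j\ge\sqrt\theta\,\mu$ coordinatewise has probability tending to $1$. Moreover,
$$
W_j(L)\ge\sqrt\theta\;\mathbb E[L(\mu);E_j]\ge\sqrt\theta\,\big(1-\mathbb P(E_j^c)/c\big)\,W(L),
$$
and neither $c$ nor $E_j$ depends on $L$. ∎

Now consider the tree whose root has label drawn from $\pi$, and in which a vertex with label $x$ has $\mathrm{Pois}(B(x,x')\pi(x'))$ children with label $x'$, independently for each $x'$. Side information and revealed labels are generated as in the graph. For fixed $t$, the radius-$t$ neighborhood of a vertex of $G_n$ converges in total variation to the first $t$ generations of this tree (see [BJR]). On the tree, (2) computes the exact posterior, so BP is optimal among local algorithms.

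Let $Y_t$ be the law of the posterior of an unrevealed root given $t$ generations. The message $\nu$ of a child has law $Z_t=\rho\,\mathrm{Id}+(1-\rho)Y_t$ when its label is drawn from $\pi$. Since $\pi(x')\,\mathbb P(d\nu\mid x')=\nu(x')Z_t(d\nu)$, the messages arriving at the root form a $Z_t$-field. Hence $Y_{t+1}=F(Z_t)$.

By martingale convergence $Y_t$ has a weak limit $Y$, and $F$ is continuous by (4). For $\rho=1/2$ we obtain
$$
Y=F(Z),\qquad Z=\tfrac12(\mathrm{Id}+Y),\qquad p_{\rm BP}(1/2)=1-Y(L_{\rm err}). \tag{5}
$$
We keep this $Y$ and $Z$ in Sections 4 and 5. Note that $Z(L)=Y(L)/2$ for every loss.

## 4 Interpolation between the graph problem and the tree problem

Fix $\eta\in(0,1)$. For $z=(s,h)\in[0,\infty)^2$, the observation $O=O(z)$ consists of the following items, which are independent given $\sigma$:

- the side information $\tilde\sigma$;
- $\mathrm{Pois}(sB(\sigma_u,\sigma_v)/n)$ edges between each pair $u\ne v$;
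- an $hZ$-field at each vertex;
- $\mathrm{Pois}(\eta h)$ *pins* at each vertex, each showing its label.

Let $\mu_v$ be the posterior of $\sigma_v$ given $O(z)$, and let $W_{n,z}$ be its law. If $z\le z'$ coordinatewise, then $O(z)$ is obtained from $O(z')$ by thinning, so $W_{n,z}\preceq W_{n,z'}$.

Every sequence of values of $n$ has a subsequence along which $W_{n,z}$ converges for all rational $z$. All limits in Sections 4 and 5 are taken along such a subsequence. For rational $z$, put $g(z)=\lim_nW_{n,z}(\|\cdot\|^2)$. For $z\in(0,\infty)^2$, put
$$
g^-(z)=\sup_{z'<z}g(z'),\qquad g^+(z)=\inf_{z'>z}g(z'),
$$
where $z'$ is rational and the inequalities are strict in both coordinates. Call $z$ *regular* if $g^-(z)=g^+(z)$.

The regular points form a Borel set. Along any line of direction $(1,1)$ the intervals $(g^-(z),g^+(z))$ are disjoint, so all but countably many points of the line in the open quadrant are regular. By (3), $W_{n,z}$ converges at each regular $z$ to a limit $W_z$. Also by (3), $W_z$ has one-sided limits as $z$ moves through regular points of such a line.

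**Lemma 4.1.** *Let $z$ be regular and $k$ fixed.*

(a) $\mathbb E\big\|\mathbb P\big((\sigma_1,\dots,\sigma_k)\in\cdot\mid O\big)-\mu_1\otimes\cdots\otimes\mu_k\big\|_1\to0$.

(b) *The law of $(\mu_1,\dots,\mu_k)$ converges to $W_z^{\otimes k}$.*

*Proof.* Let $a_{n,j}=\mathbb E\|\mathbb P(\sigma_{j+1}\in\cdot\mid O,\sigma_1,\dots,\sigma_j)\|^2$. By exchangeability this is nondecreasing in $j$. Take $\delta\in(0,1)$ and $m=\lfloor\eta\delta n/2\rfloor$.

From $O(z+(\delta,\delta))$ we can generate $O(z)$ together with the labels of an independent random set, which contains each vertex with probability $1-e^{-\eta\delta}>\eta\delta/2$. Hence $a_{n,m}\le W_{n,z+(\delta,\delta)}(\|\cdot\|^2)+o(1)$. Since $z$ is regular, there is a function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$ such that
$$
\max_{j\le m}\mathbb E\|\mathbb P(\sigma_{j+1}\in\cdot\mid O,\sigma_1,\dots,\sigma_j)-\mu_{j+1}\|^2=a_{n,m}-a_{n,0}\le\omega(\delta)+o(1). \tag{6}
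$$
Part (a) follows by exposing the $k$ labels one at a time and letting $\delta\to0$.

For (b), fix $f:[q]\to(0,1)$. Given $\sigma$, toss independent coins $\xi_j\sim\mathrm{Bernoulli}(f(\sigma_j))$ for $j\le m$, and set
$$
\Lambda=-\log\mathbb P(\xi_1,\dots,\xi_m\mid O).
$$

We first show that $\operatorname{Var}\Lambda=O(n)$. Consider the reference law under which all items are independent, side information and coins are uniform, each pair has $\mathrm{Pois}(1/n)$ edges, fields have intensity $Z$, and pins of each label have rate $1$. Let $\ell$ be the log density of the data with respect to this law, where the data is either $O$ or $(O,\xi)$. Up to a constant, $\Lambda$ is the difference of these two log densities, so it is enough to bound $\operatorname{Var}\ell$.

Let $\ell_v$ be the log density of the data with all items involving $v$ removed. Then $e^{\ell-\ell_v}$ is the conditional density of the removed items given the others. It is an average of conditional densities given $\sigma$, and each of these is at most $C^{1+N_v}$. Here $C$ is a constant, and $N_v$ counts the edges, field points and pins at $v$, so it is dominated by a Poisson variable of bounded mean. In the other direction, $\mathbb E\,e^{\ell_v-\ell}\le1$. Together these bounds give $\mathbb E(\ell-\ell_v)^2=O(1)$.

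The data is a function of $n$ independent blocks. Block $v$ contains $\sigma_v$ and the randomness used for the items at $v$ and for the pairs $vw$ with $w>v$. Since $\ell_v$ does not depend on block $v$, the Efron–Stein inequality gives $\operatorname{Var}\ell\le\sum_v\mathbb E(\ell-\ell_v)^2=O(n)$.

Next write $\Lambda=\sum_{j\le m}-\log\mathbb P(\xi_j\mid O,\xi_{<j})$. The $j$th term is bounded. Its conditional mean given $(O,\xi_{<j})$ is $H(\mathbb E[f(\sigma_j)\mid O,\xi_{<j}])$, where $H$ is the binary entropy function. The centered terms are martingale differences, so their sum is $O(\sqrt n)$ in $L^2$.

By Jensen's inequality, the bound (6) still holds when the labels in the conditioning are replaced by their coins. As $H$ is Lipschitz on $[\min f,\max f]$,
$$
\mathbb E\Big|\frac\Lambda m-\frac1m\sum_{j\le m}H(f\cdot\mu_j)\Big|\le C_f\sqrt{\omega(\delta)}+o(1).
$$
By exchangeability, we may replace the average over $j\le m$ by the average over all vertices at a cost of $O(m^{-1/2})$. Also $\operatorname{Var}(\Lambda/m)\to0$. Letting $\delta\to0$, we conclude that
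$$
\frac1n\sum_vH(f\cdot\mu_v)\to\int H(f\cdot\mu)\,W_z(d\mu)\quad\text{in probability.}
$$

These integrals determine a measure on $\Delta$. Indeed, take $f=c\mathbf 1+\lambda f_0$ with $H^{(j)}(c)\ne0$ and differentiate $j$ times at $\lambda=0$. This recovers the $j$th moment of $f_0\cdot\mu$. By continuity, countably many $f$ suffice. Compactness now shows that $n^{-1}\sum_v\delta_{\mu_v}\to W_z$ in probability, and (b) follows by exchangeability. ∎

**Lemma 4.2.** *If $z=(s,h)$ is regular, then every loss satisfies*
$$
W_z(L)\ge e^{-\eta h}F(sW_z+hZ)(L).
$$

*Proof.* Add a vertex $0$, keeping all rates unchanged, and let $\mu'_0$ be its posterior in the enlarged system. That system is exchangeable and contains $O$, so $\mathbb EL(\mu_0')\le W_{n,z}(L)$.

List the edges at $0$ in random order, and let $\pi_n$ be the empirical distribution of $\sigma_1,\dots,\sigma_n$. Given all labels, with $\sigma_0=x$, the list of endpoints equals $(v_1,\dots,v_k)$ with probability
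$$
\frac{s^k}{k!\,n^k}\,e^{-s(B\pi_n)(x)}\prod_{i\le k}B(x,\sigma_{v_i}).
$$
A pin at $0$ makes the loss zero. Bayes' rule therefore gives
$$
\mathbb EL(\mu'_0)=e^{-\eta h}\sum_{y,j,k}\frac{h^js^k}{j!\,k!}\;\mathbb E\int L\Big(\pi S_y\,e^{-hB\pi}\,R_k\prod_{i\le j}B\nu_i\Big)\,Z^{\otimes j}(d\nu),
$$
where $v_1,\dots,v_k$ are now independent uniform vertices and
$$
R_k=\mathbb E\Big[e^{-sB\pi_n}\prod_{i\le k}Be_{\sigma_{v_i}}\;\Big|\;O,v_1,\dots,v_k\Big].
$$
By the law of large numbers and Lemma 4.1, $R_k$ converges in law to $e^{-sB\pi}\prod_{i\le k}B\nu'_i$, where the $\nu'_i$ are i.i.d. with law $W_z$. The terms of the series are at most $C^{1+j+k}/(j!\,k!)$. So the series converges to the expansion (4) of $F(sW_z+hZ)(L)$. ∎

Let $I_n(z)=I(\sigma;O(z))/n$. Put $\varphi(x)=x\log x$, and define the symmetric bilinear form
$$
Q(W,W')=\iint\varphi(\mu\cdot B\nu)\,W(d\mu)\,W'(d\nu).
$$

**Lemma 4.3.** *On $(0,\infty)^2$ the function $I_n$ is continuously differentiable, with gradient bounded uniformly in $n$ and $z$. At each regular $z$, we have $\nabla I_n(z)\to\Gamma(W_z)$, where*
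$$
\Gamma(W)=\Big(\tfrac12\big[Q(\mathrm{Id},\mathrm{Id})-Q(W,W)\big],\;\;Q(\mathrm{Id}-W,Z)+\eta W(\mathrm{Ent})\Big).
$$

*Proof.* Increasing $s$ or $h$ by $\tau$ is equivalent to observing, besides $O$, a conditionally independent Poisson process with some intensity $\tau\lambda_\sigma$. Expanding in the number of new points shows that the information gained is
$$
\tau\int\mathbb E\big[\varphi(\lambda_\sigma)-\varphi(\mathbb E[\lambda_\sigma\mid O])\big]+o(\tau).
$$
This is the usual derivative formula for Poisson channels [GSV]. Applied to edges, fields and pins, it gives
$$
\partial_sI_n=\frac{n-1}{2n}\,\mathbb E\big[\varphi(B(\sigma_1,\sigma_2))-\varphi(\mathbb E[B(\sigma_1,\sigma_2)\mid O])\big],
$$
$$
\partial_hI_n=Q(\mathrm{Id}-W_{n,z},Z)+\eta W_{n,z}(\mathrm{Ent}).
$$
Both expressions are bounded and continuous in $z$. Their limits follow from Lemma 4.1. ∎

## 5 Dominance of local BP when half of the labels are revealed

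Put $\kappa=e^{-(D+2)\eta}$, and take $\eta$ small enough that
$$
\kappa\,(1+e^{-2D})\ge1. \tag{7}
$$
In particular $\kappa>1/2$. Let $T=\{(s,h):s>0,\ h>0,\ s+h<1+\eta\}$. Call a regular point $z\in T$ *good* if $W_z\preceq Z$, that is, if $W_z(L)\ge Y(L)/2$ for every loss. Call it *bad* otherwise. We will show that there are no bad points.

### 5.1 Good points satisfy a stronger bound

**Lemma 5.1.** *For every regular $z=(s,h)\in T$ and every loss, $W_z(L)\ge\kappa e^{-Ds}Y(L)$. If $z$ is good, then $W_z(L)\ge\kappa Y(L)$.*

*Proof.* For $0\le m\le1+\eta$, Lemma 3.1(b) and (5) give
$$
F(mZ)(L)\ge F((1+\eta)Z)(L)\ge e^{-D\eta}Y(L).
$$
Since $h<2$, Lemma 4.2 gives $W_z(L)\ge e^{-2\eta}F(sW_z+hZ)(L)$. By Lemma 3.1(b), $F(sW_z+hZ)(L)$ is at least $e^{-Ds}F(hZ)(L)$, which proves the first claim. If $z$ is good, then by Lemma 3.1(a) it is at least $F((s+h)Z)(L)$, which proves the second. ∎

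It follows that every bad point has $s>s_0$, where $s_0=\log(2\kappa)/D>0$.

### 5.2 Comparing the two jumps

The next lemma is the source of the constant $1/2$.

**Lemma 5.2.** *Let $W^-\preceq W^+$ be distinct elements of $\mathcal P$ whose average $\overline W=(W^-+W^+)/2$ satisfies $\overline W\preceq Z$. Then the vector $(a,b)=\Gamma(W^-)-\Gamma(W^+)$ satisfies $0\le a<b$.*

*Proof.* Couple $\mu^\pm\sim W^\pm$ so that $\mathbb E[\mu^+\mid\mu^-]=\mu^-$. Define the continuous function
$$
\psi(\nu)=\mathbb E\big[\varphi(\mu^+\!\cdot B\nu)-\varphi(\mu^-\!\cdot B\nu)\big]=\mathbb E\Big[(\mu^+\!\cdot B\nu)\log\frac{\mu^+\!\cdot B\nu}{\mu^-\!\cdot B\nu}\Big].
$$
The second equality uses the martingale property, with the convention $0\log(0/0)=0$. By Jensen's inequality, $\psi\ge0$. Since $(x,y)\mapsto x\log(x/y)$ is jointly convex, $\psi$ is convex.

The symmetry of $Q$ gives $a=Q(W^+-W^-,\overline W)=\overline W(\psi)\ge0$. On the other hand,
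$$
b=Z(\psi)+\eta\big(W^-(\mathrm{Ent})-W^+(\mathrm{Ent})\big).
$$
We have $\overline W(\psi)\le Z(\psi)$ because $\psi$ is convex and $\overline W\preceq Z$. The entropy term is positive because $\mathrm{Ent}$ is strictly concave and $W^-\ne W^+$. ∎

### 5.3 Absence of bad points

**Proposition 5.3.** *Every regular point of $T$ is good.*

*Proof.* Suppose that a bad point exists. We parametrize the boundary of the bad region by $r=h-s$. Set
$$
\gamma(r)=\inf\big\{s'+h'+|r-(h'-s')|\;:\;(s',h')\text{ is bad}\big\},
$$
$$
P(r)=(s(r),h(r))=\Big(\frac{\gamma(r)-r}2,\ \frac{\gamma(r)+r}2\Big).
$$
The function $\gamma$ is $1$-Lipschitz, so $s(r)$ is nonincreasing and $h(r)$ is nondecreasing. Since bad points have $s'>s_0$, we also have $s(r)\ge s_0$.

Consider a regular point $P(r)+(\delta,\delta)\in T$. If $\delta<0$, it is good by the definition of $\gamma$. If $\delta>0$, it dominates a bad point coordinatewise, so it is bad.

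The curve meets $T$. To see this, take a bad point $(s',h')$ and put $r'=h'-s'$. Then $s(r')\le s'$ and $h(r')\le h'$. As $h(r)\ge r$, there is $r_0\ge r'$ with $h(r_0)=h'$. Since $s_0\le s(r_0)\le s'$, we have $P(r_0)\in T$.

*The posterior jumps across the curve.* Suppose $P(r)\in T$. Let $W_r^\pm$ be the limits of $W_{P(r)\pm(\delta,\delta)}$ as $\delta\downarrow0$ through regular points. Then $W_r^-\preceq W_r^+$, and Lemma 5.1 gives
$$
W_r^-(L)\ge\kappa Y(L),\qquad W_r^+(L)\ge\kappa e^{-2D}Y(L)
$$
for every loss. By (7), it follows that $(W_r^-+W_r^+)/2\preceq Z$.

If $W_r^+$ were equal to $W_r^-$, Lemma 3.2 with $\theta=1/(2\kappa)$ would show that the regular points just above $P(r)$ are good. They are bad, so $W_r^+\ne W_r^-$. By Lemma 5.2, the vector $(a_r,b_r)=\Gamma(W_r^-)-\Gamma(W_r^+)$ satisfies $0\le a_r<b_r$.

*The jump determines the slope.* Let $J$ be a compact interval with $P(J)\subset T$. By Fubini's theorem, for almost every small $\delta>0$, both points $P(r)\pm(\delta,\delta)$ are regular for almost every $r\in J$.

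By Lemma 4.3, the increments of $I_n$ along these two shifted curves differ by $O(\delta)$, uniformly in $n$. Write each increment as a line integral of $\nabla I_n$, and let $n\to\infty$ and then $\delta\to0$. Dominated convergence yields
$$
\int_J(a_r,b_r)\cdot P'(r)\,dr=0 .
$$
As $J$ is arbitrary, $a_r(\gamma'(r)-1)+b_r(\gamma'(r)+1)=0$ for almost every $r$ with $P(r)\in T$. For these $r$,
$$
\gamma'(r)=\frac{a_r-b_r}{a_r+b_r}<0 .
$$

Now increase $r$ from $r_0$. As long as $P(r)$ stays in $T$, it stays in the compact set
$$
\{(s,h): s\ge s_0,\ h\ge h(r_0),\ s+h\le\gamma(r_0)\}\subset T.
$$
Hence it never leaves $T$, and $\gamma(r)\le\gamma(r_0)$ for all $r\ge r_0$. But $\gamma(r)=2s(r)+r\to\infty$, a contradiction. ∎

*Proof of Theorem 2.1.* Start with a sequence along which $p^*_{G_n}$ tends to its limit superior, and pass to a subsequence as in Section 4. Choose a regular $z=(s,h)\in T$ with $s>1$.

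Thin the edges of $O(z)$ to $s=1$ and merge parallel edges. Given $\sigma$, the resulting graph has independent edges with probabilities $1-e^{-B(\sigma_u,\sigma_v)/n}$. Its relative entropy with respect to $G_n$ is $O(n^{-3})$ per pair, so the two graphs are within total variation distance $o(1)$. Therefore
$$
1-p^*_{G_n}\ge W_{n,z}(L_{\rm err})-o(1).
$$
The same bound holds for an estimator scored up to a permutation. Indeed, $O(z)$ shows the labels of an independent random set of linear size, on which the score of every permutation can be estimated within $o(1)$.

By Proposition 5.3 and Lemma 5.1,
$$
W_{n,z}(L_{\rm err})\to W_z(L_{\rm err})\ge\kappa Y(L_{\rm err})=\kappa\,\big(1-p_{\rm BP}(1/2)\big).
$$
Letting $\eta\to0$ makes $\kappa\to1$ and completes the proof. ∎

## 6 Suboptimality of local BP when fewer than half are revealed

Put $\varepsilon'=(1-\rho)\varepsilon>\varepsilon/2$, and fix $\beta$ with
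$$
1-\varepsilon'<\beta<1-\varepsilon/2.
$$
Let $d$ be a large integer and $k=\lceil\beta d\rceil$. We always let $n\to\infty$ with $d$ fixed.

A *type* is a triple $\theta=(c,A,b)$ consisting of a color $c\in[d^2]$, a matrix $A\in\mathbb F_2^{d^2\times k}$ and a vector $b\in\mathbb F_2^{d^2}$. We write $A[c']$ for row $c'$ of $A$. The labels are the pairs $(\theta,x)$ with $x\in\mathbb F_2^k\cup\{*\}$. Let $q$ be their number, and let $\pi$ be uniform.

A label $(\theta,*)$ is a *marker*. Any other label is *ordinary* and has a *word* $w=Ax+b\in\mathbb F_2^{d^2}$. With $d'=(1+2^{-k})d$, the entry of $B$ is

- $2d'$ between ordinary labels whose colors and words satisfy $w(c')=w'(c)$;
- $dq$ between an ordinary label and the marker of the same type;
- $0$ in all other cases.

At most a fraction $2^{-k}$ of the labels are markers. In the limit, an ordinary vertex has $\mathrm{Pois}(d)$ ordinary neighbors and $\mathrm{Pois}(d)$ marker neighbors, whatever its label. Let $G^0$ be the graph induced on the ordinary vertices. Every edge $uv$ of $G^0$ satisfies
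$$
A_u[c_v]\cdot x_u+b_u(c_v)=A_v[c_u]\cdot x_v+b_v(c_u). \tag{8}
$$

### 6.1 Failure of local algorithms

**Lemma 6.1.** *For both kinds of side information, $p_{\rm BP}(\rho)\le1-\varepsilon+o(1)$ as $d\to\infty$.*

*Proof.* Noisy labels can be simulated from erased labels, so it is enough to treat the latter. We work on the tree of depth $t$. Each label other than the root's is known with probability $1-\varepsilon'$, independently. We also tell the estimator all types and which vertices are markers.

Suppose the root is ordinary, and consider its component among the ordinary vertices. This is a $\mathrm{Pois}(d)$ Galton–Watson tree, cut at depth $t$, whose pairs $(c_v,A_v)$ are i.i.d. and uniform. The likelihood of the whole tree depends on the vectors $x_v$ only through the constraints (8). So the posterior of these vectors is uniform on the solutions of (8) that agree with the known labels.

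Let $v$ have parent $p$. Call $v$ *informative* if the equations and known labels in the subtree of $v$ determine $A_v[c_p]\cdot x_v$. This property depends only on the homogeneous system, and hence not on the offsets $b$ or the values of the known vectors. If $v$ is not informative, its subtree puts no constraint on $x_p$. Consequently, if the label of $v$ is unknown, then $v$ is informative exactly when
$$
A_v[c_p]\in\operatorname{span}\{A_v[c_j]:j\text{ is an informative child of }v\}.
$$

Fix $y\in(1-\varepsilon',\beta)$, and put $\zeta_d=\mathbb E\min\{1,2^{N-k}\}$ with $N\sim\mathrm{Pois}(yd)$. Since $y<\beta$, we have $\zeta_d\to0$. We show by induction from the leaves that, given the color of its parent, each vertex is informative with probability at most $y$.

By the induction hypothesis, the number of informative children of $v$ is dominated by $N$. The colors of the children, and which of them are informative, are independent of $A_v$. Some child has color $c_p$ with probability at most $1/d$. If none does, then $A_v[c_p]$ is uniform and independent of the span above. Thus $v$ is informative with probability at most $1-\varepsilon'+1/d+\zeta_d$, which is at most $y$ for large $d$.

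If the root's label is erased, its vector is uniform on an affine space whose codimension is at most the number of informative children. It is therefore guessed with probability at most $\zeta_d$. Hence the accuracy is at most $1-\varepsilon+2^{-k}+\zeta_d$ for every $t$. ∎

### 6.2 Approximate uniqueness of the solution

Let $\tilde x_v$ be the vector in the side information of $v$. Set $\tilde x_v=0$ if that side information is erased or is a marker.

**Lemma 6.2.** *For every $\delta>0$ there is $\tau>0$ such that, for all large $d$, the following holds with probability at least $1-\delta-o(1)$. Suppose an assignment $\hat x$ differs from $\tilde x$ on at most $(\varepsilon+\tau)n$ ordinary vertices and violates at most $\tau dn$ of the equations (8). Then $\hat x$ differs from $x$ on at most $\delta n$ ordinary vertices.*

*Proof.* Let $H_2$ be the binary entropy in bits. Choose $\tau\in(0,1/2)$ such that
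$$
c_0:=(1-\varepsilon/2-\beta)\min\{\delta,\varepsilon\}-3\tau-H_2(\tau)>0 .
$$

We first count the edges meeting a set. Let $V_0$ be the set of ordinary vertices, and define $f_{cc'}(u)=\mathbf 1\{c_u=c\}(-1)^{w_u(c')}$ for $u\in V_0$. Given the labels, $uv$ is an edge of $G^0$ with probability
$$
\frac{d'}n\Big(1+\sum_{c,c'}f_{cc'}(u)f_{c'c}(v)\Big).
$$
By the law of large numbers, the Gram matrix of the vectors $f_{cc'}$ is $(|V_0|/d^2)(I+o(1))$ with high probability. On this event, for every $U\subseteq V_0$,
$$
\Big|\sum_{u,v\in U}\sum_{c,c'}f_{cc'}(u)f_{c'c}(v)\Big|\le\sum_{c,c'}\langle f_{cc'},\mathbf 1_U\rangle^2\le(1+o(1))\frac{n^2}{d^2}.
$$
Apply this bound to $V_0$ and to $V_0\setminus U$, and write $|U|=\alpha n$. For large $d$, the conditional expected number of edges of $G^0$ meeting $U$ lies between $dn(\alpha-\alpha^2/2-\tau/2)$ and $dn$. The number falls below its mean by $\tau dn/2$ with probability at most $e^{-\tau^2dn/8}$. For large $d$, this allows a union bound over all $U$.

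Call an edge $uv$ of $G^0$ *clean* if $v$ is the only neighbor of $u$ in $G^0$ with color $c_v$, and vice versa. The expected number of edges that are not clean is at most $n$. By Markov's inequality and the preceding paragraph, with probability at least $1-1/(\tau d)-o(1)$,
$$
\text{every }U\subseteq V_0\text{ meets at least }dn(\alpha-\alpha^2/2-2\tau)\text{ clean edges, where }\alpha=|U|/n. \tag{9}
$$

For a uniform ordinary label, the variables $c,A,w,x$ are independent. The graph $G^0$ depends only on colors and words. So we may condition on $G^0$, the colors, the words, $x$ and $\tilde x$, and the matrices $A_v$ remain independent and uniform. Assume that (9) holds.

Fix $\hat x$, and suppose that $\lambda=\hat x-x$ has support $U$ of size $\alpha n>\delta n$. The assignment $\hat x$ satisfies the equation of $uv$ exactly when $A_u[c_v]\cdot\lambda_u=A_v[c_u]\cdot\lambda_v$. Distinct clean edges use distinct rows. For the clean edges meeting $U$, these events are therefore independent and have probability $1/2$. By (9), the probability that $\hat x$ violates at most $\tau dn$ equations is at most
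$$
2^{-dn(\alpha-\alpha^2/2-2\tau-H_2(\tau))}.
$$

Given $U$, an admissible $\hat x$ is specified by the subset of $U$ on which it differs from $\tilde x$ and by its values there. So there are at most $2^n2^{kn\min\{\alpha,\varepsilon+\tau\}}$ of them. Finally, $k\le\beta d+1$, and $\alpha-\alpha^2/2\ge(1-\varepsilon/2)\min\{\alpha,\varepsilon\}$ for $\alpha\in[0,1]$. Summing over $U$ and $\hat x$ bounds the failure probability by $8^n2^{-c_0dn}$, which tends to zero when $d$ is large. ∎

### 6.3 Recovery by a global algorithm

*Proof of Theorem 2.2.* Lemma 6.1 gives the bound on $p_{\rm BP}(\rho)$. The global estimator has three steps, with $\tau$ as in Lemma 6.2.

1. If a vertex has degree at most $3d$ and has a neighbor whose side information is a marker, assign it the type of one such marker.
2. For every edge whose endpoints both received types, write down (8) using those types.
3. Find an assignment $\hat x$ that differs from $\tilde x$ on at most $(\varepsilon+\tau)n$ vertices and violates at most $\tau dn/2$ of the written equations. Output the assigned types together with $\hat x$, and label untyped vertices arbitrarily.

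An ordinary vertex receives its true type unless its degree exceeds $3d$, or none of its marker neighbors shows its true label, or some neighbor shows a false marker. In the limit, this has probability at most
$$
\mathbb P(\mathrm{Pois}(2d)>3d)+e^{-(1-\varepsilon)d}+2d\,2^{-k},
$$
which is exponentially small in $d$.

Call an edge *faulty* if it has an ordinary endpoint that did not receive its true type, or a marker endpoint that received a type. By the Cauchy–Schwarz inequality, the expected number of edges of the first kind is $e^{-\Omega(d)}n$. By the degree restriction, the expected number of the second kind is at most $3d\,2^{-k}n$. So for large $d$, with probability at least $1-\delta$, there are at most $\tau dn/2$ faulty edges.

The written system and the true system differ only on faulty edges. On the event just described, and with high probability over the side information, the true assignment is therefore feasible in step 3 if we extend it by $\tilde x$ on the markers. Moreover, every feasible assignment violates at most $\tau dn$ true equations. By Lemma 6.2, the limiting error rate is at most $3\delta+e^{-\Omega(d)}$. Replacing $\delta$ by $\delta/4$ and taking $d$ large proves the bound on $p^*_{G_n}$.

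With erased labels, every marker that is shown is genuine. Its neighbors are ordinary and have its type. Thus step 1 never assigns a wrong type, and every written equation is true. In step 3 we can then solve the written equations exactly, subject to $\hat x_v=\tilde x_v$ at all vertices whose label is not erased. This linear system over $\mathbb F_2$ is consistent, and with high probability each of its solutions is feasible. Gaussian elimination finds one in polynomial time. ∎

**Remark 6.3.** Apart from the claim about running time, Theorem 2.2 also holds with a strictly positive matrix. Add $e^{-d}$ to every entry of $B$. In Lemma 6.1, tell the estimator which edges are new; the subtrees below them are independent of the rest of the tree. In Section 6.3, count the new edges as faulty. They increase the probability of a typing error by at most $e^{-d}$, so exhaustive search in step 3 still succeeds.
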